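# WARP-SPEED EXPERIMENTS ON ITERATED RESAMPLES BOUND THE VARIANCE OF THE BOOTSTRAP DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Monte Carlo experiments with one resample per replication are known to estimate the mean of the bootstrap distribution. We show that they also estimate the random bootstrap distribution itself, provided that the bias they reveal stays small when they are run on iterated resamples. Our finite-sample bounds cover every measurable statistic, Efron's bootstrap and the usual block bootstraps, and data that are independent, locally dependent, or driven by a well-conditioned Gaussian vector. For Efron's bootstrap their order is optimal.

## 1. INTRODUCTION

A simulation study of a bootstrap procedure with $K$ replications and $B$ resamples computes its statistic about $K\cdot B$ times, which is often more than a researcher can afford. The Warp-Speed method sets $B=1$ and pools the $K$ bootstrap statistics. The idea is due to White (1998) and Davidson and MacKinnon (2002, 2007), and its formal theory to Giacomini, Politis, and White (2013), henceforth GPW. Their Theorem 1 says that the pooled distribution converges in mean square to the *expectation* of the bootstrap distribution. They deduce, under continuity conditions, that the estimated coverage approaches the nominal level whenever the bootstrap is consistent.

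A practitioner, however, has one sample and uses the bootstrap distribution of that sample. GPW point out the resulting weakness of the method. A bootstrap distribution can be right on average and still vary greatly across samples, and their theory does not detect this "excess variance."

The available remedies draw more resamples. Bücher and Kojadinovic (2019) characterize bootstrap consistency through the joint law of the statistic and two bootstrap replicates, in the spirit of Hoeffding (1952). Sun, Apley, and Staum (2011) and Nguyen (2026) estimate the dispersion of a conditional mean from repeated inner draws. Giles and Haji-Ali (2019) and Wang, Li, and Yang (2026) use such draws to estimate threshold probabilities, of which exact coverage is an example. For a single resample, Chang and Hall (2015) obtain higher-order results for smooth functions of means, and find that calibration does not improve the order of coverage error.

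We keep $B=1$ and show that excess variance always produces bias, if not in the original population then in one obtained from it by resampling. Suppose that Warp-Speed experiments reveal a root mean square bias of at most $\beta$ in each of the first $1/(4\beta)$ generations of resamples. For independent data and Efron's bootstrap, our Theorem 1 gives

$$\mathbb E\sup_x\big[\bar J_{n,K}(x)-\hat J_n(x,X^n)\big]^2\le C\Big(\frac1K+\beta+\frac1n\Big).$$

Here $\bar J_{n,K}$ is the pooled distribution, $\hat J_n(\cdot,X^n)$ is the bootstrap distribution of an independent sample of size $n$, and $C$ is universal. Thus the random bootstrap distribution replaces its expectation in GPW's theorem, uniformly in $x$. The statistic need not be smooth, have moments, or possess a limit law.

Two consequences follow. First, under a tail condition on the bias, the Warp-Speed coverage estimates bracket the exact finite-sample coverage. Second, GPW's consistency result has a converse for independent and identically distributed (IID) data, plug-in estimators, and Efron's bootstrap. If the estimated coverage approaches the nominal level uniformly over a family of populations that is closed under resampling, then the bootstrap is uniformly consistent. We know of no earlier results of this kind for arbitrary statistics. The closest in purpose is that of Beran (1997), who characterizes consistency of the parametric bootstrap in locally asymptotically normal models by local asymptotic equivariance of the estimator.

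Our conditions involve more than one population. This is unavoidable, since for a single population the weakness noted by GPW is real. The explicit bounds also restrict the dependence of the data and the resampling scheme, which GPW do not. For arbitrary data and schemes, we give a necessary and sufficient condition for the qualitative conclusion.

Section 2 explains the idea informally. Section 3 states the bounds for scalar roots and shows that they are sharp for Efron's bootstrap. Section 4 treats general roots and schemes, and Section 5 gives the converse. All proofs are collected in the Appendix.

## 2. HEURISTICS

Let $X^n=(X_1,\dots,X_n)$ be a sample, $\hat\theta_n$ an estimator of $\theta_P$, and $R_n(X^n,\theta_P)$ a root. We use the same experiment in two settings.

- *Warp-Speed experiment in the population.* Draw $K$ samples $X_k^n$, and one resample $X_k^{*n}$ from each. Compare the empirical distribution $J_{n,K}$ of the roots $R_n(X_k^n,\theta_P)$ with the empirical distribution $\bar J_{n,K}$ of the roots $R_n(X_k^{*n},\hat\theta_n(X_k^n))$.

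- *Warp-Speed experiment in generation $j$.* Put $X^{(0)}=X^n$, and obtain each $X^{(i+1)}$ by resampling $X^{(i)}$. Run the experiment above with resamples of $X^{(j)}$ as the samples and $\hat\theta_n(X^{(j)})$ as the true parameter.

Generation $0$ is the kind of experiment that GPW use for calibration.

To see why bias should control variance, suppose that $\hat\theta=\theta+Z$ with $Z$ standard normal. Let $f(\theta)$ be the probability under $\theta$ that the root is at most $x$. The parametric bootstrap reports $f(\theta+Z)$. For slowly varying $f$, its bias is about $f''(\theta)/2$ and its variance about $f'(\theta)^2$. At an inflection point the bias vanishes and the variance need not. But $f$ takes values in $[0,1]$, so it cannot keep its slope forever. The classical Landau–Hadamard inequality gives $\sup (f')^2\le\sup|f''|$, which suggests that the variance is at most twice the largest bias. The qualitative version of this observation is the theorem of Choquet and Deny (1960) on bounded harmonic functions of a random walk.

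An arbitrary statistic has no derivatives, so we use a different mechanism. Repeated resampling loses observations: in a large sample, a given observation survives $j$ rounds with probability of about $2/j$. Hence the conditional mean of any bounded function of $X^{(j)}$ depends little on $X^n$. If each round also changes the bootstrap distribution little on average, then the bootstrap distribution itself depends little on $X^n$.

Several ingredients are borrowed. Iterated resampling is treated as the iteration of an operator by Hall and Martin (1988) and as a Markov chain by Koltchinskii (2021). For Efron's bootstrap the chain is the Wright–Fisher model, whose loss of ancestors is classical (Kingman, 1982). For binary data the operator is Bernstein's, and Totik (1994) shows that its approximation error controls smoothness. Concentration for averages of functions that seldom share a variable is developed by Gavinsky, Lovett, Saks, and Srinivasan (2015).

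## 3. SCALAR ROOTS WITH DEPENDENT DATA

The sample size $n$ is fixed in this section. The observations take values in a measurable space $\mathbf X$.

**Assumption 3.1 (Data generation).** There are an integer $m\ge1$ and finitely many random elements $\varepsilon_s$ such that each $X_i$ is a measurable function of $(\varepsilon_s:s\in D_i)$, for nonrandom sets $D_i$. One of the following holds.

(a) The $\varepsilon_s$ are independent, and each $s$ belongs to at most $m$ of the sets $D_i$.

(b) The $\varepsilon_s$ form a Gaussian vector whose covariance matrix is nonsingular with condition number $\kappa$, and each $s$ belongs to at most $m/\kappa$ of the sets $D_i$.

Independent data, identically distributed or not, have $m=1$. Nonlinear moving averages of order $q$ in independent innovations have $m=q+1$. Part (b) covers, with $m$ independent of $n$, every stationary Gaussian process whose spectral density is bounded above and away from zero.

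**Assumption 3.2 (Estimator and root).** The parameter $\theta_P$ lies in a measurable space $\Theta$. The estimator $\hat\theta_n:\mathbf X^n\to\Theta$ and the real-valued root $R_n$ are measurable. The root may use an auxiliary uniform variable, drawn afresh at each evaluation.¹

**Assumption 3.3 (Bootstrap).** A resample of $y\in\mathbf X^n$ is $y\circ A=(y_{A(1)},\dots,y_{A(n)})$, where $A$ is a random map of $\{1,\dots,n\}$ into itself, independent of the data. There are $\delta\in(0,1]$ and a random partition of $\{1,\dots,n\}$ into blocks such that:

(a) given the partition, the restrictions of $A$ to the blocks are independent;

(b) given the partition, $A(i)=t$ has probability at most $(1+\delta)/n$ for all $i,t$;

(c) for every $i$, the block containing $i$ has expected size at most $\delta n$.

The bootstrap of Efron (1979) has $\delta=1/n$. The moving-block bootstrap (Künsch, 1989), its circular version, and the stationary bootstrap (Politis and Romano, 1994) have $\delta=2\ell/n$ when the (mean) block length is $\ell\le n/2$.²

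**Assumption 3.4 (Monte Carlo).** The samples $X_1^n,\dots,X_K^n$ are independent copies of $X^n$ and are independent of $X^n$. All resampling maps and auxiliary variables are drawn independently.

Let $J_n$ be the distribution function of $R_n(X^n,\theta_P)$. Define the bootstrap distribution of a sample $y$, and its mean, by

$$\hat J_n(x,y)\equiv\mathbb P\{R_n(y\circ A,\hat\theta_n(y))\le x\},\qquad G_n(x)\equiv\mathbb E\hat J_n(x,X^n).$$

We write $\|\cdot\|_\infty$ for the supremum over $x$. The letter $C$ denotes universal constants.

**DEFINITION 3.1 (Discrepancy).** *For bounded measurable $g$, let $Tg(y)\equiv\mathbb E\,g(y\circ A)$. The discrepancy at $y$ and the discrepancy in generation $j$ are*

$$b(x,y)\equiv\big(T\hat J_n(x,\cdot)\big)(y)-\hat J_n(x,y),\qquad b_j(x)\equiv b(x,X^{(j)}).$$

The experiment in generation $j$ estimates $b_j$. Given $X^{(j)}$, its output $\bar J_{n,K}-J_{n,K}$ has mean $b_j$, and its root mean square error in $\|\cdot\|_\infty$ is at most $2/\sqrt K$.

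Throughout, $\beta$ is any positive number, and

$$v\equiv m(8\beta+11\delta).\tag{1}$$

**THEOREM 1.** *Suppose Assumptions 3.1–3.4 hold.*

*(i) If $\mathbb E\,b_j(x)^2\le\beta^2$ for $0\le j\le1/(4\beta)$, then $\operatorname{Var}\hat J_n(x,X^n)\le v$, and*

$$\mathbb E\big[\bar J_{n,K}(x)-\hat J_n(x,X^n)\big]^2\le\frac1{4K}+v.\tag{2}$$

*(ii) If $\mathbb E\|b_j\|_\infty^2\le\beta^2$ for $0\le j\le1/(4\beta)$, then $\mathbb E\|\hat J_n(\cdot,X^n)-G_n\|_\infty^2\le Cv$, and*

$$\mathbb E\big\|\bar J_{n,K}-\hat J_n(\cdot,X^n)\big\|_\infty^2\le\frac2K+Cv.\tag{3}$$

Uniformity in $x$ thus costs only a constant factor. When the discrepancies are small with high probability, we also obtain a tail bound. Let

$$\eta(x)\equiv\sum_{0\le j\le1/(4\beta)}\mathbb P\{|b_j(x)|>\beta\}.$$

**THEOREM 2.** *Suppose Assumptions 3.1–3.3 hold. For each $x$, each $u>0$, and either choice of sign,*

$$\mathbb P\big\{\pm[\hat J_n(x,X^n)-G_n(x)]\ge2u\big\}\le e^{-u^2/(2v)}+\eta(x)/u.\tag{4}$$

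We next turn to confidence intervals. For a distribution function $H$, put $H^{-1}(\alpha)\equiv\inf\{x:H(x)\ge\alpha\}$. The exact coverage of the one-sided bootstrap interval of nominal level $\alpha$, and GPW's estimator of it, are

$$\operatorname{cov}_n(\alpha)\equiv\mathbb P\{R_n(X^n,\theta_P)\le\hat J_n^{-1}(\alpha,X^n)\},\qquad \alpha^{WS}_{n,K}(\alpha)\equiv J_{n,K}\big(\bar J_{n,K}^{-1}(\alpha)\big).$$

We set $\alpha^{WS}_{n,K}(\alpha)$ equal to $0$ for $\alpha\le0$ and to $1$ for $\alpha\ge1$.

**COROLLARY 1.** *Suppose Assumptions 3.1–3.4 hold and $\sup_x\eta(x)\le v\le1/e$. For $\xi\in(0,1)$, put*

$$t\equiv2\sqrt{v\log(1/v)}+\sqrt{\log(4/\xi)/(2K)}.$$

*With probability at least $1-\xi$, simultaneously for all $\alpha\in(0,1)$,*

$$\alpha^{WS}_{n,K}(\alpha-t)-t\le\operatorname{cov}_n(\alpha)\le\alpha^{WS}_{n,K}(\alpha+t)+t.\tag{5}$$

GPW's Corollary 2 concerns the limiting coverage of an interval built from the mean bootstrap distribution. The bound (5) concerns the interval built from the sample's own bootstrap distribution, at the given sample size, and needs no continuity assumption.

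The following result shows how little room for improvement remains.

**THEOREM 3.** *For Efron's bootstrap there are problems satisfying Assumptions 3.1(a) and 3.2, all with $G_n=J_n$, that have the following properties.*

*(i) Given $\beta$ and $m$, we have $|b(x,y)|\le\beta$ for all $x,y$, and along the multiples $n$ of $m$,*

$$\lim_n\operatorname{Var}\hat J_n(\tfrac12,X^n)=(2+o(1))\,m\beta,$$

*where $o(1)\to0$ as $m\beta\to0$.*

*(ii) Given $m$ dividing $n$, the discrepancy is identically zero and $\operatorname{Var}\hat J_n(\frac12,X^n)=m/(4n)$.*

*(iii) Given a sufficiently small $\beta$, the data are IID, $J_n$ is uniform on $[0,1]$, $|b(x,y)|\le\beta$ for all $x,y$, and along odd $n$,*

$$\liminf_n\operatorname{cov}_n(\tfrac12)\ge\tfrac12+\tfrac16\sqrt{\beta\log(1/\beta)}.$$

*(iv) Given $k\ge1$, the data are IID, $\mathbb E\|b_j\|_\infty^2\to0$ for every $j<k$, and*

$$\liminf_n\operatorname{Var}\hat J_n(\tfrac12,X^n)\ge\frac1{6(k+1)}.$$

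By (i) and (ii), both terms in (1) and the factor $m$ are needed, and the constant 8 cannot be reduced below 2. By (iii), the order $\sqrt{v\log(1/v)}$ in Corollary 1 is exact. By (iv), one must examine a number of generations proportional to $1/\beta$. In each example, an experiment in the original population alone would find no bias.

## 4. GENERAL ROOTS AND GENERAL RESAMPLING SCHEMES

Now let the root take values in any measurable space $\Gamma$, such as a space of functions. For measurable $h:\Gamma\to[0,1]$, let $\hat J_n(h,y)$ be the bootstrap expectation of $h$ applied to the root. Define $G_n(h)$, $\bar J_{n,K}(h)$, $b_j(h)$, and $\eta(h)$ accordingly.

These definitions also make sense for arbitrary data, with any Markov kernel $T$ on $\mathbf X^n$ as the resampling scheme. In that setting, we measure how much iterated resampling remembers of the sample by

$$\rho_{n,k}^2\equiv\sup_{0\le g\le1}\operatorname{Var}\Big(\frac1k\sum_{j<k}T^jg(X^n)\Big).$$

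**THEOREM 4.** *(i) Theorems 1(i) and 2 hold for roots in $\Gamma$, with $h$ in place of $x$.*

*(ii) For an arbitrary sequence of data distributions and resampling kernels, the following are equivalent.*

*(a) $\inf_k\limsup_n\rho_{n,k}=0$.*

*(b) For every sequence of estimators, roots, and functions $h$, if $b_j(h)\to0$ in probability for each fixed $j$, then $\operatorname{Var}\hat J_n(h,X^n)\to0$.*

*Both hold under Assumptions 3.1 and 3.3 if $m$ stays bounded and $\delta\to0$.*

Under (a), vanishing discrepancies turn convergence of the mean bootstrap distribution to the correct limit (GPW's Assumption 3.7 and equation (13)) into bootstrap consistency (their Assumption 3.9). Some restriction on dependence is needed. For example, (a) fails for Efron's bootstrap if all the observations equal a single fair coin toss.

## 5. APPLICATION: A CONVERSE TO WARP-SPEED CONSISTENCY

Let the data be IID with marginal distribution $P$, and use Efron's bootstrap with a scalar root. Suppose that $\theta_P=\theta(P)$ and $\hat\theta_n=\theta(\hat P_n)$, where $\hat P_n$ is the empirical distribution. Each generation is then an ordinary IID problem, so our conditions become a matter of uniformity in $P$.

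**Assumption 5.1 (Closure under resampling).** The classes of distributions $\mathcal P_{n,L}$, $L=1,2,\dots$, have the following property. For each $L$ and $\xi>0$ there is an $L'$ such that

$$\limsup_n\sup_{P\in\mathcal P_{n,L}}\mathbb P_P\{\hat P_n\notin\mathcal P_{n,L'}\}\le\xi,$$

these events being measurable.

The moment classes $\{P:\int\psi\,dP\le L\}$, for any measurable $\psi\ge0$, qualify by Markov's inequality. For real observations, so do the local neighborhoods $\{P:\sqrt n\,\|P-P_0\|_\infty\le L\}$ of any fixed distribution function $P_0$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Intersections of these two families qualify as well.

Below, "uniformly" means uniformly over $P\in\mathcal P_{n,L}$ for every fixed $L$.

**COROLLARY 2.** *In this setting, suppose Assumptions 3.2, 3.4, and 5.1 hold.*

*(i) $\|G_n-J_n\|_\infty\to0$ uniformly if and only if*

$$\mathbb E\|\hat J_n(\cdot,X^n)-J_n\|_\infty\to0\quad\text{uniformly}.\tag{6}$$

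*(ii) We have*

$$\mathbb E\sup_{0<\alpha<1}|\alpha^{WS}_{n,K}(\alpha)-\alpha|\to0\quad\text{uniformly, as }\min(n,K)\to\infty,\tag{7}$$

*if and only if (6) holds and the largest jump of $J_n$ tends to zero uniformly. In that case $\sup_\alpha|\operatorname{cov}_n(\alpha)-\alpha|\to0$ uniformly.*

**Remark 1.** Suppose that the observations are real and that the bootstrap is inconsistent in Kolmogorov distance at $P_0$, for whatever reason. By part (i), there is a sequence of populations within distance $O(n^{-1/2})$ of $P_0$ along which the bias estimated by the Warp-Speed method does not vanish.

**Remark 2.** These results describe what experiments with one resample can establish. We do not claim that running many generations is the cheapest way to measure the variance in one given population.

## NOTES

1. The auxiliary variable allows for devices such as random tie-breaking. The upper bounds hold with or without it. The examples in Theorems 3 and 4 use it.

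2. For moving blocks, $1/(n-\ell+1)\le(1+2\ell/n)/n$. For the stationary bootstrap, positions $i$ and $i'$ share a block with probability $(1-1/\ell)^{|i-i'|}$, and these probabilities sum over $i'$ to at most $2\ell-1$.

## APPENDIX: Mathematical Proofs

We write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$ for finite $p$, and use four published inequalities.

**(F)** (Finner, 1992.) Let the $\varepsilon_s$ be independent, and let each of finitely many variables $Y_a\ge0$ be a function of $(\varepsilon_s:s\in I_a)$. If the weights $w_a>0$ satisfy $\sum_{a:s\in I_a}w_a\le1$ for all $s$, then $\mathbb E\prod_aY_a^{w_a}\le\prod_a(\mathbb EY_a)^{w_a}$.

**(BL)** (Geometric Brascamp–Lieb inequality; Barthe, 1998.) The same conclusion holds if $Y_a$ is a function of $\Pi_aZ$, where $Z$ is a standard Gaussian vector and the $\Pi_a$ are orthogonal projections with $\sum_aw_a\Pi_a\preceq I$. The usual statement has equality here. It is reached by adding rank-one projections with constant functions.

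**(M)** (Billingsley, 1968, Thm. 12.2.) Suppose $Z_0=0$, $u_l\ge0$, and $\mathbb E|Z_k-Z_i|^{16}\le(\sum_{i<l\le k}u_l)^2$ for $0\le i<k\le M$. Then $\mathbb P\{\max_i|Z_i|\ge t\}\le Ct^{-16}(\sum_lu_l)^2$ for $t>0$. Hence $\|\max_i|Z_i|\|_2\le C(\sum_lu_l)^{1/8}$.

**(DKW)** (Massart, 1990.) The empirical distribution function $H_K$ of $K$ IID draws from $H$ satisfies $\mathbb P\{\|H_K-H\|_\infty>d\}\le2e^{-2Kd^2}$. Hence $\mathbb E\|H_K-H\|_\infty^2\le1/K$.

Write $X^{(j)}=X^n\circ A_1\circ\cdots\circ A_j$, with independent copies $A_i$ of $A$. Let $S_j$ be the range of $A_1\circ\cdots\circ A_j$, with $S_0=\{1,\dots,n\}$. Thus $S_j$ indexes the observations that survive to generation $j$.

**LEMMA A.1.** *Under Assumption 3.3, $\mathbb P\{t\in S_j\}\le2/(j+2)+9\delta$ for all $t$ and $j$.*

**Proof.** Fix $t$ and a set $S$, and put $s=|S|/n$. Given the partition, let $p_B$ be the probability that $t\in A(S\cap B)$ for the block $B$. Then $p_B\le(1+\delta)|S\cap B|/n$. Therefore

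$$\sum_Bp_B\le(1+\delta)s,\qquad\mathbb E\sum_Bp_B^2\le\frac4{n^2}\,|S|\,\delta n=4\delta s.$$

Since $0\le e^{-p}-(1-p)\le p^2/2$, replacing one factor at a time gives

$$1-\prod_B(1-p_B)\le1-e^{-\sum_Bp_B}+\tfrac12\sum_Bp_B^2.$$

Also $1-e^{-s}\le\psi(s)\equiv2s/(2+s)$. Independence across blocks now yields

$$\mathbb P\{t\in A(S)\}\le\psi(s)+3\delta s.$$

Let $\pi_j=\max_t\mathbb P\{t\in S_j\}$. The set $S_{j+1}$ is the image under $A_1$ of an independent set distributed as $S_j$, and $\mathbb E|S_j|/n\le\pi_j$. Because $\psi$ is increasing and concave,

$$\pi_{j+1}\le\psi(\pi_j)+3\delta\pi_j.$$

The claim holds for $j=0$. Assume it for $j$, and put $u=2/(j+2)$ and $a=\min(1,u+9\delta)$. Then $\psi(u)=2/(j+3)$, and

$$\psi(a)-\psi(u)=\frac{4(a-u)}{(2+a)(2+u)}\le\frac{18\delta}{2+a}.$$

Thus $\pi_{j+1}\le2/(j+3)+\delta[18/(2+a)+3a]$. The bracket is convex in $a$ and equals 9 at $a=0$ and at $a=1$. This completes the induction. ■

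From now on, put $c_j\equiv m[2/(j+2)+9\delta]$.

**LEMMA A.2.** *Suppose Assumptions 3.1 and 3.3 hold. Let $g$ be bounded and measurable, and put $Y=T^jg(X^n)-\mathbb ET^jg(X^n)$.*

*(a) $\mathbb EY^2\le c_j\operatorname{Var}g(X^{(j)})$.*

*(b) If $g$ takes values in an interval of length $w$, then $\log\mathbb Ee^{\lambda Y}\le c_j\lambda^2w^2/8$ for all real $\lambda$.*

*(c) If $|g|\le L$, then $\|Y\|_{16}\le C(\sqrt{c_j}\,\|g(X^{(j)})\|_2+c_jL)$.*

**Proof.** Write $c=c_j$. Let $a$ run over the possible values of $A_1\circ\cdots\circ A_j$, with probabilities $p_a>0$. Put $g_a=g(X^n\circ a)-\mathbb Eg(X^n\circ a)$ and $w_a=p_a/c$. Then $Y=\sum_ap_ag_a$, and $g_a$ depends only on the $\varepsilon_s$ with $s\in I_a\equiv\bigcup_iD_{a(i)}$.

Under Assumption 3.1(a), Lemma A.1 and a union bound give $\sum_{a:s\in I_a}w_a\le1$. So (F) applies.

Under Assumption 3.1(b), the same sum is at most $1/\kappa$. Write $\varepsilon=\mathbb E\varepsilon+\Sigma^{1/2}Z$, and let $E_a$ be the matrix that selects the coordinates in $I_a$. Then $g_a$ is a function of $\Pi_aZ$, where

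$$\Pi_a=\Sigma^{1/2}E_a'(E_a\Sigma E_a')^{-1}E_a\Sigma^{1/2}\preceq\lambda_{\min}(\Sigma)^{-1}\Sigma^{1/2}E_a'E_a\Sigma^{1/2}.$$

Hence $\sum_aw_a\Pi_a\preceq\Sigma/(\kappa\lambda_{\min}(\Sigma))\preceq I$, and (BL) applies.

In either case, taking $Y_a=e^{c\lambda g_a}$ gives

$$\log\mathbb Ee^{\lambda Y}\le\frac1c\sum_ap_a\log\mathbb Ee^{c\lambda g_a}.\tag{A.1}$$

Comparing second-order terms at $\lambda=0$ gives $\mathbb EY^2\le c\sum_ap_a\mathbb Eg_a^2\le c\operatorname{Var}g(X^{(j)})$, which is (a).

Part (b) follows from (A.1) and Hoeffding's lemma, $\log\mathbb Ee^{tg_a}\le t^2w^2/8$.

For (c), put $\sigma=\|g(X^{(j)})\|_2$. We have $|g_a|\le2L$, and $e^z\le1+z+z^2$ for $|z|\le1$. So the right side of (A.1) is at most $c\lambda^2\sigma^2$ when $|\lambda|\le1/(2cL)$. With $\lambda=1/(\sqrt c\,\sigma+2cL)$ we obtain $\mathbb Ee^{\lambda|Y|}\le2e$, and thus $\|Y\|_{16}\le C/\lambda$. ■

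**Proof of Theorem 1(i).** If $\beta\ge1/32$, then $v\ge1/4$ and the variance bound is trivial. Otherwise define $k$ by $k+2=\lceil1/(4\beta)\rceil$. Put $f=\hat J_n(x,\cdot)$ and $b=Tf-f$. Telescoping gives

$$f=T^kf-\sum_{j<k}T^jb.\tag{A.2}$$

Since $0\le f\le1$, Lemma A.2(a) and Minkowski's inequality bound the standard deviation of $f(X^n)$ by

$$\sigma_*\equiv\tfrac12\sqrt{c_k}+\beta\sum_{j<k}\sqrt{c_j}.$$

For $j\le k$ we have $c_j\le2Q/(j+2)$, where $Q=m[1+\frac92\delta(k+2)]$. Moreover,

$$\frac1{k+2}\le4\beta,\qquad\sum_{j<k}(j+2)^{-1/2}\le2\sqrt{k+1}\le\beta^{-1/2}.$$

Each of the two terms of $\sigma_*$ is therefore at most $\sqrt{2\beta Q}$, and

$$\sigma_*^2\le8\beta Q\le8m\beta+36m\delta(\tfrac14+\beta)\le v.\tag{A.3}$$

Finally, $\bar J_{n,K}(x)$ is an average of $K$ IID indicators with mean $G_n(x)$, and it is independent of $X^n$. Adding the two variances gives (2). ■

**Proof of Theorem 1(ii).** Put $\gamma=m(\beta+\delta)\le v$. It suffices to show that

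$$\mathbb E\|\hat J_n(\cdot,X^n)-G_n\|_\infty^2\le C\gamma,\tag{A.4}$$

since (3) then follows from (DKW). We may assume $\gamma\le1/8$. We identify signed measures with their distribution functions, and write $F(y)$ for the measure $\hat J_n(\cdot,y)$.

*Step 1: Grouping the generations.* Let $s_r=2^rm$ and $h_r=2^r\gamma$, and let $q$ be the largest $r$ with $h_r\le1/4$. Then $h_q>1/8$, $s_q\le1/(4\beta)$, and $s_q\delta\le1/4$. Consequently

$$c_{s_r}\le5m/s_r=5\gamma/h_r\qquad(0\le r\le q).\tag{A.5}$$

Put $g_r=F-T^{s_r}F$ for $r<q$, and $g_q=F$. Then

$$F=(F-T^mF)+\sum_{r=0}^qT^{s_r}g_r.\tag{A.6}$$

By telescoping,

$$\|(F-T^sF)(X^{(i)})\|_\infty\le\sum_{j<s}\mathbb E\big[\|b_{i+j}\|_\infty\mid X^{(i)}\big].$$

The right side has $L^2$ norm at most $s\beta$ whenever $i+s\le s_q$. Thus the supremum norm of the first term of (A.6), evaluated at $X^n$, has $L^2$ norm at most $\gamma$. Likewise, the envelopes $e_r(y)=\|g_r(y)\|_\infty$ satisfy

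$$e_r\le1,\qquad\|e_r(X^{(s_r)})\|_2\le8h_r.\tag{A.7}$$

For $r=q$, this uses $h_q>1/8$.

*Step 2: Discretization.* Let $N=\lceil\gamma^{-1/2}\rceil$. Take the open and the closed left half-lines ending at $G_n^{-1}(i/N)$, $1\le i<N$. Order them as $H_1\subset\cdots\subset H_M$, where $M\le2N$, and put $H_0=\emptyset$. By monotonicity,

$$\|F(X^n)-G_n\|_\infty\le\max_i|F(X^n)(H_i)-G_n(H_i)|+\gamma^{1/2}.$$

Let $W_r$ be the maximum over $i$ of the absolute deviation of $T^{s_r}g_r(X^n)(H_i)$ from its mean. We claim that

$$\|W_r\|_2\le C\big(\gamma^{1/2}h_r^{1/4}+\gamma^{9/16}\big).\tag{A.8}$$

This implies (A.4), because $\sum_{r\le q}h_r^{1/4}\le C$ and $q\le\log_2(1/\gamma)$.

To prove (A.8), fix $r$, drop it from the notation, and write $c=c_s$. Put $L=h\gamma^{-3/8}$. Split $g=g'+g''$, where $g'=g\mathbf 1\{e\le L\}$.

*Step 3: The part with a large envelope.* Let $e''=e\mathbf 1\{e>L\}$. The contribution of $g''$ to $W$ is at most $T^se''(X^n)+\mathbb Ee''(X^{(s)})$. By Lemma A.2(a) and (A.7), its $L^2$ norm is at most

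$$8h\sqrt c+2\,\mathbb Ee''(X^{(s)}).$$

If $L\ge1$, then $e''=0$. Otherwise $h<\gamma^{3/8}$, and $\mathbb Ee''(X^{(s)})\le64h^2/L\le64\gamma^{3/4}$. Since $h\sqrt c\le\sqrt{5\gamma h}$, this contribution obeys (A.8).

*Step 4: The part with a small envelope.* Let $Z_i$ be $T^sg'(X^n)(H_i)$ minus its mean. Define the measure $\mu=\mathbb E[(F+T^sF)(X^{(s)})]$, which has total mass 2. For $i<k$ and $B=H_k\setminus H_i$,

$$|g'(B)|\le\min\{2L,\ 2e,\ 1,\ (F+T^sF)(B)\}.$$

Hence

$$\mathbb E\big[g'(X^{(s)})(B)\big]^2\le\min\{256h^2,\mu(B)\}\le Ch^{3/2}\mu(B)^{1/4}.$$

Lemma A.2(c) now gives

$$\|Z_k-Z_i\|_{16}\le C\big(\sqrt c\,h^{3/4}\mu(B)^{1/8}+cL\big).$$

So (M) applies with $u_l=C[(\sqrt c\,h^{3/4})^8\mu(H_l\setminus H_{l-1})+(cL)^8]$, and yields

$$\big\|\max_i|Z_i|\big\|_2\le C\big(\sqrt c\,h^{3/4}+cLM^{1/8}\big).$$

By (A.5), $\sqrt c\,h^{3/4}\le\sqrt{5\gamma}\,h^{1/4}$ and $cL\le5\gamma^{5/8}$. Also $M^{1/8}\le C\gamma^{-1/16}$. This proves (A.8). ■

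**Proof of Theorem 2.** If $\beta\ge1/32$, then $v\ge1/4$, and Hoeffding's lemma applied to $\hat J_n(x,X^n)\in[0,1]$ gives the result.

Otherwise use (A.2), and split $b=b'+b''$ with $b'=b\mathbf 1\{|b|\le\beta\}$. Let $Y$ be the centered version of $(T^kf-\sum_{j<k}T^jb')(X^n)$. Apply Lemma A.2(b) to each term, and combine the terms by Hölder's inequality. With (A.3), this gives

$$\log\mathbb Ee^{\lambda Y}\le\lambda^2\sigma_*^2/2\le\lambda^2v/2.$$

Hence $\mathbb P\{\pm Y\ge u\}\le e^{-u^2/(2v)}$.

The remainder $W=-\sum_{j<k}T^jb''(X^n)$ satisfies $\mathbb E|W|\le\eta(x)$, since $|b|\le1$. The positive and negative parts of $W-\mathbb EW$ each have mean $\frac12\mathbb E|W-\mathbb EW|\le\eta(x)$. Markov's inequality completes the proof. ■

**Proof of Corollary 1.** Take $u=\sqrt{v\log(1/v)}\ge\sqrt v$. The right side of (4) is then at most $2\sqrt v\le2u$. Write $q^*=\hat J_n^{-1}(\alpha,X^n)$.

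Suppose $\alpha+2u<1$, and let $x=G_n^{-1}(\alpha+2u)$. The event $q^*>x$ implies $\hat J_n(x,X^n)<\alpha\le G_n(x)-2u$. Therefore

$$\operatorname{cov}_n(\alpha)\le J_n(G_n^{-1}(\alpha+2u))+2u.$$

Suppose $\alpha-2u>0$, and let $x_0=G_n^{-1}(\alpha-2u)$. For $x<x_0$, the event $q^*\le x$ implies $\hat J_n(x,X^n)\ge\alpha>G_n(x)+2u$. Letting $x\uparrow x_0$ gives $\mathbb P\{q^*<x_0\}\le2u$. Therefore

$$\operatorname{cov}_n(\alpha)\ge J_n(G_n^{-1}(\alpha-2u))-2u.$$

Put $d=t-2u$. By (DKW), with probability at least $1-\xi$ both $\|J_{n,K}-J_n\|_\infty$ and $\|\bar J_{n,K}-G_n\|_\infty$ are at most $d$. On this event,

$$\bar J_{n,K}^{-1}(a-d)\le G_n^{-1}(a)\le\bar J_{n,K}^{-1}(a+d),$$

each inequality holding when its arguments lie in $(0,1)$. Substitution gives (5). The upper bound is trivial if $\alpha+t\ge1$, and the lower bound is trivial if $\alpha-t\le0$. ■

**Proof of Theorem 3.** For $|d|\le1$, let $\Psi_d(x)=x+d\min(x,1-x)$, a continuous distribution function on $[0,1]$. Given any measurable $f:\mathbf X^n\to[0,1]$, take $\hat\theta_n=f$ and $\theta_P=\mathbb Ef(X^n)$. Let the root be $R_n(y,\theta)=\Psi_{2\theta-1}^{-1}(U)$, where $U$ is the auxiliary uniform variable. Then $\hat J_n(\cdot,y)=\Psi_{2f(y)-1}$. Since $\Psi_d$ is affine in $d$,

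$$\hat J_n(\tfrac12,y)=f(y),\qquad\|b(\cdot,y)\|_\infty=|Tf(y)-f(y)|,\qquad G_n=J_n.\tag{A.9}$$

(i) Let $\mathbf X=\{0,1\}$. Let the sample consist of $n/m$ independent fair coin tosses, each repeated $m$ times. Let $\varphi$ be the odd function with $\varphi(z)=2z-z^2$ on $[0,1]$ and $\varphi(z)=1$ for $z\ge1$. Its derivative is Lipschitz with constant 2. With $\bar y$ the sample mean, put

$$\omega=\sqrt{2\beta},\qquad\zeta(y)=2\sqrt n\,(\bar y-\tfrac12),\qquad f(y)=\tfrac12[1+\varphi(\omega\zeta(y))].$$

The variable $\zeta(y\circ A)$ has mean $\zeta(y)$ and variance at most 1. Taylor's theorem gives $|Tf-f|\le\omega^2/2=\beta$.

By the central limit theorem, $\operatorname{Var}f(X^n)\to\frac14\mathbb E\varphi(\sqrt{2m\beta}\,Z)^2$, with $Z$ standard normal. Since $\varphi'(0)=2$ and $|\varphi(z)|\le2|z|$, this limit equals $(2+o(1))m\beta$ as $m\beta\to0$.

(ii) Use the same data and $f(y)=\bar y$. Then $Tf=f$ and $\operatorname{Var}f(X^n)=m/(4n)$.

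(iii) Take $m=1$ and $n$ odd. We realize the bootstrap distribution of part (i) with a different root. Let $\hat\theta_n(y)=\bar y$, $\theta_P=\frac12$, and $d(\theta)=\varphi(2\omega\sqrt n(\theta-\frac12))$. With $B_\theta$ a binomial$(n,\theta)$ variable, put

$$W=\mathbb P\{B_\theta<n\bar y\}+U\,\mathbb P\{B_\theta=n\bar y\},\qquad R_n(y,\theta)=\Psi_{d(\theta)}^{-1}\Big(\frac{1\pm W}2\Big),$$

where the sign is fair and independent. One auxiliary uniform variable can supply both $U$ and the sign.

For IID Bernoulli$(\theta)$ data, $W$ is uniform, so the root has distribution $\Psi_{d(\theta)}$. Thus $\hat J_n(\cdot,y)=\Psi_{d(\bar y)}$, as in (i), and $|b|\le\beta$. The distribution $J_n$ is uniform, and by symmetry so is $G_n$.

In the population the root is $(1\pm W)/2$. Write $d=d(\hat\theta_n(X^n))$, which is nonzero because $n$ is odd. There are two cases.

- If $d>0$, the bootstrap median is $1/(2+2d)\ge\frac14$, and $W\ge\frac12$.
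- If $d<0$, the bootstrap median is $\frac12+|d|/(2+2|d|)\ge\frac12+|d|/4$.

With the minus sign, the root therefore never exceeds the bootstrap median. With the plus sign, it does not exceed the median when $W\le-d/2$. Hence

$$\operatorname{cov}_n(\tfrac12)\ge\tfrac12+\tfrac12\,\mathbb P\{W\le-d/2\}.$$

Put $z=\frac12\sqrt{\log(1/\beta)}$ and $w=\omega z/2$, and let $\Phi$ be the standard normal distribution function. For small $\beta$ we have $\omega z\le1$ and $\Phi(-z)=\beta^{1/8+o(1)}\ge w$. Since $\varphi(\omega z)\ge\omega z$, the event $\{W<w,\ \zeta(X^n)<-z\}$ implies $W\le-d/2$.

The pair $(W,\zeta(X^n))$ converges in distribution to $(\Phi(Z),Z)$, so the probability of this event tends to $w$. Finally, $w/2=\frac{\sqrt2}8\sqrt{\beta\log(1/\beta)}$ and $\sqrt2/8>1/6$.

(iv) Let the data be IID uniform on $[0,1]$. Define $\tau_0=1$ and $\tau_{j+1}=1-e^{-\tau_j}$. This sequence is strictly decreasing. Also $\tau_j\ge1/(j+1)$, because $1-e^{-t}\ge t/(1+t)$.

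For a set $S$ of size $s$, the variable $|A(S)|$ has mean $n[1-(1-1/n)^s]$ and variance at most $n$. By induction, $|S_j|/n\to\tau_j$ in probability. Almost surely, $X^{(j)}$ has exactly $|S_j|$ distinct entries.

Let $\iota(y)$ be the smallest $j\in\{0,\dots,k\}$ for which $\tau_j$ is nearest to the fraction of distinct entries of $y$. Then $\mathbb P\{\iota(X^{(j)})=j\}\to1$ for $j\le k$. Put

$$\lambda=\frac1{2\tau_k},\qquad g(y)=\mathbf 1\{\min_iy_i>\lambda/n\},\qquad f(y)=(T^{k-\iota(y)}g)(y).$$

For $j\le k$, we have $f(X^{(j)})=T^{k-j}g(X^{(j)})$ with probability tending to one. For $j<k$, taking the conditional expectation given $X^{(j)}$ in this statement for $j+1$ shows that $(Tf-f)(X^{(j)})\to0$ in $L^1$. By boundedness, it also tends to zero in $L^2$.

The number of observations at most $\lambda/n$ converges in distribution to a Poisson$(\lambda)$ variable $N$. The law of $S_k$ is invariant under permutations, so $S_k$ avoids any $i$ given indices with probability tending to $(1-\tau_k)^i$. Thus $f(X^n)=T^kg(X^n)$ converges in distribution to $(1-\tau_k)^N$, and

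$$\operatorname{Var}f(X^n)\to e^{-2\lambda\tau_k}\big(e^{\lambda\tau_k^2}-1\big)\ge\frac{\tau_k}{2e}\ge\frac1{6(k+1)}.$$

The result follows from (A.9). ■

**Proof of Theorem 4.** (i) The proofs of Theorems 1(i) and 2 use only that $f$, and the variables averaged in $\bar J_{n,K}$, take values in $[0,1]$.

(ii) Write $M_k=k^{-1}\sum_{j<k}T^j$. For $f=\hat J_n(h,\cdot)$, telescoping gives

$$\big(\operatorname{Var}f(X^n)\big)^{1/2}\le\rho_{n,k}+\|(f-M_kf)(X^n)\|_2\le\rho_{n,k}+\sum_{j<k}\|b_j(h)\|_2.$$

The discrepancies are bounded, so convergence in probability implies convergence in $L^2$. Letting $n\to\infty$ and then taking the infimum over $k$ shows that (a) implies (b).

If (a) fails, there are $\rho>0$, sample sizes $n_1<n_2<\cdots$, and functions $0\le g_k\le1$ with $\operatorname{Var}M_kg_k(X^{n_k})\ge\rho^2$. Take $f=M_kg_k$ when $n=n_k$, and $f=0$ for all other $n$. At $n=n_k$ we have $|Tf-f|=|T^kg_k-g_k|/k\le1/k$. The construction (A.9) is valid for any kernel, so it contradicts (b).

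For the last assertion, Lemma A.2(a) gives $\rho_{n,k}\le(2k)^{-1}\sum_{j<k}\sqrt{c_j}\le C\sqrt{m(1/k+\delta)}$. ■

**Proof of Corollary 2.** (i) Jensen's inequality shows that (6) implies $\|G_n-J_n\|_\infty\to0$ uniformly.

For the converse, note that given $X^{(j)}$, the sample $X^{(j+1)}$ is IID from the empirical distribution of $X^{(j)}$. By induction, the property in Assumption 5.1 therefore holds for the empirical distribution of $X^{(j)}$, for each fixed $j$. Because the estimator is a plug-in estimator, $b_j$ equals $G_n-J_n$ computed under that empirical distribution. Since $\|b_j\|_\infty\le1$, it follows that $\mathbb E\|b_j\|_\infty^2\to0$ uniformly for each $j$.

Fix $L$ and $\beta>0$. For all large $n$, Theorem 1(ii) applies to every $P\in\mathcal P_{n,L}$, with $m=1$ and $\delta=1/n$. Hence

$$\limsup_n\sup_{P\in\mathcal P_{n,L}}\mathbb E\|\hat J_n(\cdot,X^n)-G_n\|_\infty^2\le C\beta.$$

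As $\beta$ is arbitrary, (6) follows.

(ii) For distribution functions $H$ and $G$, put $e=\sup_{0<\alpha<1}|H(G^{-1}(\alpha))-\alpha|$. Let $\Delta(H)$ be the largest jump of $H$. We claim that

$$\max\{\|H-G\|_\infty,\ \Delta(H)/2\}\le e\le\|H-G\|_\infty+\Delta(H).\tag{A.10}$$

If $\alpha\le G(x)$, then $H(x)\ge H(G^{-1}(\alpha))\ge\alpha-e$. If $\alpha>G(x)$, then $H(x)\le H(G^{-1}(\alpha))\le\alpha+e$. Thus $\|H-G\|_\infty\le e$. Taking $\alpha$ at the midpoint of a jump of $H$ gives $\Delta(H)\le2e$. The upper bound follows from $G(G^{-1}(\alpha)-)\le\alpha\le G(G^{-1}(\alpha))$.

Apply (A.10) with $H=J_{n,K}$ and $G=\bar J_{n,K}$. We have $|\Delta(J_{n,K})-\Delta(J_n)|\le2\|J_{n,K}-J_n\|_\infty$. So, by (DKW), (7) holds if and only if both $\|G_n-J_n\|_\infty$ and $\Delta(J_n)$ tend to zero uniformly. Part (i) gives the stated equivalence.

Finally, if $\|\hat J_n(\cdot,X^n)-J_n\|_\infty\le u$, then $J_n^{-1}(\alpha-u)\le\hat J_n^{-1}(\alpha,X^n)\le J_n^{-1}(\alpha+u)$, each inequality holding when its arguments lie in $(0,1)$. Hence, for every $u>0$,

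$$\sup_\alpha|\operatorname{cov}_n(\alpha)-\alpha|\le u+\Delta(J_n)+\mathbb P\{\|\hat J_n(\cdot,X^n)-J_n\|_\infty>u\}.$$

This proves the last assertion. ■
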